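# On the Additive Cost of Slow Mixing in Estimating the Average Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the trajectory length needed to estimate the average mixing time of a Markov chain at threshold $\xi$, relative accuracy $\epsilon$ and failure probability $\delta$, when the worst-case mixing time may be much larger than the target. For chains with average mixing time at most $S$, worst-case mixing time at most $T\ge S$ and effective support at most $J$, a length of order
$$\frac{S\,(J+\log(1/\delta))}{(\xi\epsilon)^2}+\frac{T\log(1/\delta)}{\xi\epsilon^2}$$
suffices. For small $\xi,\epsilon,\delta$ and large $S,J$, we prove that the second term is necessary. The first is necessary up to logarithmic factors if, in addition, $\xi\epsilon\log J\le1$. Thus the known converse of order $TJ$ does not extend to $T\gg S$. We also give converse and achievability bounds without uniform ergodicity, under a log-convex envelope on the tail of the $\beta$-mixing coefficients. For tails of order $t^{-a}$, with the other parameters fixed, the optimal exponent of $1/\epsilon$ is $\max\{2,1+1/a\}$.

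## 1 Introduction

Consider an ergodic kernel $P$ on a countable space $\mathcal X$, with stationary law $\pi$. Put
$$d_x(t):=\|P^t(x,\cdot)-\pi\|_{\rm TV},\qquad d_{\max}(t):=\sup_x d_x(t),\qquad \beta(t):=\sum_x\pi(x)d_x(t).$$
The worst-case and average mixing times are
$$t_{\rm mix}:=\min\{t\ge1:d_{\max}(t)\le1/4\},\qquad t^\sharp(u):=\min\{t\ge1:\beta(t)\le u\}.$$
Write $\eta:=\xi\epsilon$ and $\Lambda:=\log(1/\delta)$. From one stationary trajectory, we wish to output a point of
$$I_P:=[\,t^\sharp(\xi+\eta),\ t^\sharp(\xi-\eta)\,]$$
with probability at least $1-\delta$. With $Q^{(s)}(x,y):=\pi(x)P^s(x,y)$, the effective support is
$$\mathcal J(P):=\max_{1\le s\le t^\sharp(\xi-\eta)}\Big(\sum_{x,y}\sqrt{Q^{(s)}(x,y)}\Big)^2 .$$

Wolfer and Alquier (2026) show that $\widetilde O(t_{\rm mix}(\mathcal J+\Lambda)/\eta^2)$ observations suffice for uniformly ergodic chains. Judd and Esposito (2026) prove two converses. One has order $t_{\rm mix}\Lambda/\eta^2$. The other, for $\xi=1/20$ and $\epsilon\lesssim1/\log\mathcal J$, has order $t_{\rm mix}\mathcal J/(\epsilon^2\log\mathcal J)$. They also ask whether the $\eta^{-4}$ scaling of the known upper bound for general ergodic chains is intrinsic.

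On all of their hard chains, $t_{\rm mix}$ and $t^\sharp(\xi)$ are comparable. However, the average mixing time is most useful when rare, slow states make $t_{\rm mix}$ much larger than $t^\sharp(\xi)$, or infinite. We determine how far the converses extend into that regime.

Our first result concerns chains with $t^\sharp(\xi-\eta)\le S$, $t_{\rm mix}\le T$ and $\mathcal J\le J$, where $T\ge S$. Take $\xi,\epsilon,\delta$ small and $S,J$ large, as in Assumption 1, and suppose $\eta\log J\le 1$. The minimax trajectory length is then
$$\frac{S(J+\Lambda)}{(\xi\epsilon)^2}+\frac{T\Lambda}{\xi\epsilon^2},\tag{1}$$
up to a power of $\log(J/\eta)$ in the first term and a universal constant in the second. Only the average mixing time multiplies the effective support. The worst-case mixing time is an additive cost, and it carries one power of $1/\xi$ instead of two.

Our second result drops uniform ergodicity and assumes $\beta(S+t)\le\xi b(t)$ for a log-convex profile $b$. The role of $T$ passes to the area under $b$, integrated until $b$ falls to order $\epsilon$. A third bottleneck also appears, because the trajectory may start in a slow state and never leave it.

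This settles the accuracy dependence on these classes. With the other parameters fixed, the cost is $O(\epsilon^{-2})$ if and only if $b$ is integrable. For $b(t)\asymp t^{-a}$ with $a<1$, it is $\Theta(\epsilon^{-1-1/a})$. Quartic dependence on $1/\epsilon$ is therefore unnecessary for $a>1/3$, exact at $a=1/3$, and insufficient for $a<1/3$.

## 2 Related Work

The average mixing time is studied by Münch and Salez (2023). The closest works on its estimation are Wolfer and Alquier (2026) and Judd and Esposito (2026). Hsu et al. (2019) treat worst-case mixing. Khaleghi and Lugosi (2023) estimate mixing coefficients consistently, and Grünewälder and Khaleghi (2024) obtain rates under geometric ergodicity. Bensimon, Kontorovich and Wolfer (2026) estimate a kernel without mixing assumptions under a Rényi divergence rate. Theorem 4.1 below shows that the present loss admits no such guarantee.

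Several of our tools are borrowed. The checkerboard perturbation is the one used by Judd and Esposito, and moment matching for the absolute value goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We use the coupling of Berbee (1979), and variance bounds in terms of $\sum_t\beta(t)$ are classical (see Viennet, 1997). The last step of our estimator follows the resilience principle of Steinhardt, Charikar and Valiant (2018). The step that separates $T$ from $J$ is the one-sided analysis in Lemmas 5.4 and 5.5.

## 3 Definitions and notation

The letters $c,C$ denote positive universal constants that may change between occurrences. Ergodic means irreducible, aperiodic and positive recurrent.

For a class $\mathcal P$, let $m^*(\mathcal P)$ be the least $m$ for which some possibly randomised estimator, given a stationary path $X_1,\dots,X_m$, lies in $I_P$ with probability at least $1-\delta$ for every $P\in\mathcal P$.

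A *tail profile* is a log-convex function $b:[0,\infty)\to(0,1]$ with $b(t)\ge e^{-t/S}$ and $b(t)\to0$. It is continuous and strictly decreasing, with $b(0)=1$. Define
$$\tau(u):=\inf\{t\ge0:b(t)\le u\},\qquad V(u):=\int_0^{\tau(u)}b(t)\,dt .$$
Among ergodic kernels with $t^\sharp(\xi-\eta)\le S$ and $\mathcal J(P)\le J$, let

- $\mathcal U$ be those with $t_{\rm mix}\le T$;
- $\mathcal E$ be those with $\beta(S+t)\le\xi b(t)$ for all integers $t\ge0$.

We use two standard facts. First, $\bar d(t):=\sup_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}$ is submultiplicative and is the total-variation contraction coefficient of $P^t$ (see Levin and Peres, 2017, Chapter 4). In particular,
$$d_{\max}\le\bar d\le2d_{\max},\qquad \beta(s+t)\le\beta(s)\,\bar d(t).\tag{2}$$

Second, call $P,P'$ *separated* if $\beta_P(s)\le\xi-\eta$ and $\beta_{P'}(s)>\xi+\eta$ for some $s\ge1$. Then $I_P$ and $I_{P'}$ are disjoint. If an estimator fails with probability at most $\delta\le1/8$ under both, the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) shows that the path laws satisfy
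$$\mathrm{KL}(\mathbb P^{(m)}_{P'}\|\mathbb P^{(m)}_{P})\ge\log\frac1{4\delta}\ge\frac\Lambda3 .\tag{3}$$

## 4 Formal results

The converses hold under the following conditions, where $c_0$ is a sufficiently small universal constant and $C_0$ is a sufficiently large one.

**Assumption 1.** We have $0<\xi,\epsilon\le c_0$, $0<\delta\le1/8$ and $J\ge C_0$. The integers $S,T$ satisfy $T\ge S\ge C_0$, and $b$ is a tail profile.

### 4.1 Trap-ladder chain

A *$(\lambda,p)$-switch* is a chain on $\{0,1\}$ that holds its state with probability $\lambda$ and otherwise redraws it from Bernoulli$(p)$. Its mixing coefficient is $2p(1-p)\lambda^t$. A *trap ladder* is a finite product of independent switches. We use one switch for each dyadic level of $b$, so that slower switches are more rarely on.

**Theorem 4.1 (Trap ladder).** Under Assumption 1,
$$m^*(\mathcal E)\ge c\,\frac{V(320\epsilon)\,\Lambda}{\xi\epsilon^2},\qquad m^*(\mathcal U)\ge c\,\frac{T\Lambda}{\xi\epsilon^2}.$$

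### 4.2 Masked chain

The masked chain has three states. Two of them form a fast switch that determines the answer. The third is rare and slow, and reveals nothing about that switch.

**Theorem 4.2 (Masked chain).** Under Assumption 1, $m^*(\mathcal E)\ge\tau(16\delta/\xi)$.

### 4.3 Expiring checkerboard chain

This chain remembers a label for a sharply concentrated lifetime. At a lag just beyond that lifetime, the original label has almost surely expired. A second label, correlated with the first, may still be present. This produces a signal at lag of order $S$ even for very small thresholds.

**Theorem 4.3 (Expiring checkerboard).** Under Assumption 1,
$$m^*(\mathcal U\cap\mathcal E)\ge c\,\frac{S\,(J^{1-C\eta}+\Lambda)}{\eta^2\log^6(J/\eta)} .$$

When $\eta\log J\le1$, the factor $J^{1-C\eta}$ has order $J$.

### 4.4 Limits of the converses

**Theorem 4.4 (Achievability).** Let $0<\xi,\epsilon\le1/4$ and $0<\delta\le1/8$. Fix integers $g\ge S\ge1$ and $G\ge1$, and reals $J,v\ge1$. Let $\mathcal P$ consist of the ergodic kernels satisfying all of the following:

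1. $t^\sharp(\xi-\eta)\le S$ and $\mathcal J(P)\le J$;
2. $\beta(g)\le\eta/2400$ and $S+\eta g+\sum_{t=1}^g\beta(t)\le v$;
3. $\beta(G)\le\delta/160$ or $d_{\max}(G)\le1/100$.

Then
$$m^*(\mathcal P)\le C\Big(\frac{SJ+v\Lambda}{\eta^2}+G\Lambda\Big).$$

**Corollary 4.5 (Combined bounds).** Under Assumption 1,
$$m^*(\mathcal U)\le C\Big(\frac{S(J+\Lambda)}{\eta^2}+\frac{T\Lambda}{\xi\epsilon^2}\Big),$$
$$m^*(\mathcal E)\le C\Big(\frac{S(J+\Lambda)}{\eta^2}+\frac{V(\epsilon/2400)\Lambda}{\xi\epsilon^2}+\Lambda\,\tau\Big(\frac{\delta}{160\xi}\Big)\Big).$$
If also $\eta\log J\le1$, then
$$m^*(\mathcal U)\ge c\Big(\frac{S(J+\Lambda)}{\eta^2\log^6(J/\eta)}+\frac{T\Lambda}{\xi\epsilon^2}\Big),$$
$$m^*(\mathcal E)\ge c\Big(\frac{S(J+\Lambda)}{\eta^2\log^6(J/\eta)}+\frac{V(320\epsilon)\Lambda}{\xi\epsilon^2}+\tau\Big(\frac{16\delta}{\xi}\Big)\Big).$$

**Corollary 4.6 (Accuracy exponent).** Fix $S,J,\xi,\delta,b$ as in Assumption 1 and let $\epsilon\to0$. Then $m^*(\mathcal E)=O(\epsilon^{-2})$ if and only if $\int_0^\infty b<\infty$. For $b(t)=(1+t/(aS))^{-a}$,
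$$m^*(\mathcal E)\asymp\begin{cases}\epsilon^{-2},&a>1,\\ \epsilon^{-2}\log(1/\epsilon),&a=1,\\ \epsilon^{-1-1/a},&0<a<1.\end{cases}$$

**Remark 4.7.** For $J\ge\Lambda$, Corollary 4.5 gives
$$\frac{m^*(\mathcal U)}{TJ/\eta^2}\le C\Big(\frac ST+\frac{\xi\Lambda}{J}\Big).$$
A converse of product form therefore fails once $T/S$ and $J/\Lambda$ are both large. This is consistent with the theorems of Judd and Esposito, where $S\asymp T$.

**Remark 4.8.** Theorem 4.4 needs no regularity of the tail. If $\sum_{t\ge1}\beta(t)\le\Sigma$, then $\beta(t)\le\Sigma/t$. We may take $g=S+\lceil2400\Sigma/\eta\rceil$, $v=C(S+\Sigma)$ and $G=\lceil160\Sigma/\delta\rceil$. Thus, for given $S,J,\Sigma,\delta$, the dependence on $\eta$ is at most quadratic.

## 5 Overview of techniques

This section proves the theorems from five lemmas, whose proofs are in Appendix A.

### 5.1 Proof of Theorem 4.1

Write $\beta_p$ for the mixing coefficient of the ladder with switches $(\lambda_j,p_j)$.

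**Lemma 5.1.** Suppose that all $\lambda_j\in[1/2,1)$, that $0\le p_j\le p'_j$ for all $j$, and that $\sum_jp_j'\le3\xi$. Under Assumption 1,
$$\beta_{p'}(1)-\beta_p(1)\ge\tfrac12\sum_j(p_j'-p_j).$$

*Construction.* Put $t_j:=\tau(2^{-j})$ and $\Delta_j:=t_{j+1}-t_j$. Log-convexity makes $\Delta_j$ nondecreasing, and $\Delta_0\ge S\log2$. Let $n$ be the largest integer with $2^{-n}\ge320\epsilon$. For $0\le j\le n$, set
$$p_j:=\frac{\xi2^{-j}}{64}\ge5\eta,\qquad\lambda_j:=e^{-2/\Delta_j}\ge\frac12,\qquad R_j:=\frac1{1-\lambda_j}\ge\frac{\Delta_j}2 .$$
Then
$$K:=\sum_{j=0}^np_jR_j\ge\frac{\xi}{128}\int_0^{t_{n+1}}b\ \ge\frac\xi{128}V(320\epsilon).$$

Add one fast switch $(1/2,p_*)$. At $p_*=0$ we have $\beta_p(1)\le\xi/16$. At $p_*=2\xi$, Lemma 5.1 gives $\beta_p(1)\ge\xi$. By continuity, we can choose $p_*\in(0,2\xi)$ with $\beta_p(1)=\xi-\eta$.

The alternative keeps $p_*$ and uses
$$p_j':=p_j(1+\theta_j),\qquad\theta_j:=\frac{5\eta R_j}{K}\le\frac{5\eta}{p_j}\le1 .$$
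Since $\sum_jp_j\theta_j=5\eta$, Lemma 5.1 gives $\beta_{p'}(1)>\xi+\eta$. The two chains are separated.

*Membership.* Total variation is subadditive over products. If $t\in[t_i,t_{i+1})$ and $j<i$, then $t\ge(i-j)\Delta_j$. In either chain, the slow switches therefore contribute to $\beta(t)$ at most
$$\frac\xi{16}\Big(\sum_{j\ge i}2^{-j}+\sum_{j<i}2^{-j}e^{-2(i-j)}\Big)\le\frac{3\xi}{16}2^{-i}\le\frac38\xi b(t).$$
Their contribution at lag $S+t$ is no larger. At that lag the fast switch contributes at most $4\xi2^{-S-t}\le\xi b(t)/4$. Hence $\beta(S+t)\le\frac58\xi b(t)$, and in particular $\beta(S)\le\xi-\eta$.

At every lag, $\sum\sqrt{Q^{(s)}}\le(1+3\sqrt{p_*})\prod_j(1+3\sqrt{p_j'})\le C$. Both chains thus lie in $\mathcal E$.

*Information.* The path is a function of the redraw times and the Bernoulli draws. Switch $j$ makes at most $1+m/R_j$ draws in expectation, each with divergence at most $2p_j\theta_j^2$. Thus
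$$\mathrm{KL}(\mathbb P^{(m)}_{p'}\|\mathbb P^{(m)}_p)\le2\sum_jp_j\theta_j^2\Big(1+\frac m{R_j}\Big)\le10\eta+\frac{50m\eta^2}{K}.$$
Now (3) gives $m\ge cK\Lambda/\eta^2$, which is the first claim.

For $\mathcal U$, repeat the construction with only the fast switch and the switch $j=0$, taking $R_0=T/4$. Then $d_{\max}(T)\le e^{-4}+2^{-T}\le1/4$ and $\beta(S)\le\xi/16+4\xi2^{-S}\le\xi-\eta$. Since $K=\xi T/256$, the second claim follows. ∎

### 5.2 Proof of Theorem 4.2

Suppose that length $m$ suffices. A supporting line of $\log b$ at $m$ gives $a\in(0,1]$ and $\lambda\in[e^{-1/S},1)$ such that $a\lambda^t\le b(t)$ for all $t\ge0$, with equality at $t=m$. Put $p:=\xi a/8$.

For $i\in\{0,1\}$, let $K_i$ be the kernel on $\{0,1,z\}$ that acts as an $(i/2,8\xi)$-switch on $\{0,1\}$ and fixes $z$. Both kernels preserve
$$\pi:=(1-p)\,\mathrm{Bernoulli}(8\xi)+p\,\delta_z.$$
Define $P_i:=\lambda K_i+(1-\lambda)\mathbf 1\pi$, so that $P_i^t=\lambda^tK_i^t+(1-\lambda^t)\mathbf 1\pi$. The triangle inequality gives
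$$\beta_{P_i}(t)\le2p\lambda^t+16\xi(i/2)^t,\qquad\beta_{P_1}(1)\ge\lambda\{(1-p)8\xi(1-8\xi)-p\}\ge2\xi .$$
Thus the chains are separated at lag one. Both satisfy $\beta(S+t)\le\xi b(t)/2$ and $\mathcal J\le9$, so both lie in $\mathcal E$.

The path $(z,\dots,z)$ has the same probability under both chains, and this probability is at least $p\lambda^m=\xi b(m)/8$. Any output on this path is wrong for at least one chain. Hence $\xi b(m)/8\le2\delta$. ∎

### 5.3 Proof of Theorem 4.3

#### 5.3.1 Arrivals, phases and labels

Set
$$s:=\lfloor S/4\rfloor,\qquad\ell:=\lceil224\log(J/\eta)\rceil,\qquad k:=\min\{s,\ell\},\qquad q:=\min\Big\{1,\frac{8\ell}{7s}\Big\}.$$
Assumption 1 lets us take $J/(\eta\ell^7)$ as large as we wish.

Fix $0<\alpha\le1/40$ and $0\le\gamma\le16\xi\le1/20$. The unlabelled chain has a resting state $o$, a calibration state $z$, left phases $\mathsf L_1,\dots,\mathsf L_k$ and right phases $\mathsf R_1,\dots,\mathsf R_k$.

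At each step, regardless of the current state, an *arrival* sends the chain to $\mathsf L_1$, $\mathsf R_1$ or $z$ with respective probabilities $\alpha/s$, $\alpha/s$ and $\gamma/s$. If there is no arrival:

- a phase advances with probability $q$, with the last phase advancing to $o$;
- $z$ moves to $o$ with probability $1/s$;
- in all other cases the chain holds.

Each phase also carries a label in $\{1,\dots,D\}$, where $D$ is even. A label is drawn on arrival and kept while the phases advance. It is uniform, with one exception. When the chain jumps from a left phase with label $x$ to $\mathsf R_1$, the new label is $y$ with probability $(1+\Theta(x,y))/D$. Call this transition a *link*. The matrix $\Theta$ consists of $M:=D^2/4$ blocks
$$\theta_e\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad|\theta_e|\le\tfrac12 .$$
Denote the resulting kernel by $P_\theta$ and its mixing coefficient by $\beta_\theta$.

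**Lemma 5.2.** There are universal $c_1,c_2\in(0,1)$ such that the following hold.

1. The stationary law does not depend on $\theta$. A path of length $m$ contains at most $m\alpha^2/s$ links in expectation.
2. For some $w\in[c_1\alpha^2,\alpha^2]$ not depending on $\theta$,
$$\Big|\beta_\theta(s)-\beta_0(s)-\frac w{2M}\sum_e|\theta_e|\Big|\le\eta^2 .$$
3. Both $w$ and $\beta_0(s)$ are continuous in $\gamma$. Moreover, $\beta_0(s)\le2\eta^2$ at $\gamma=0$, and $\beta_0(s)\ge\xi$ at $\gamma=16\xi$.
4. If $\gamma>0$, $\beta_\theta(s)\le2\xi$ and $\alpha D\le c_2\sqrt J/\ell^2$, then $P_\theta\in\mathcal U\cap\mathcal E$.

#### 5.3.2 One coefficient

Take $D=2$ and $\alpha=\min\{1/40,\ c_2\sqrt J/(2\ell^2)\}$. Choose $\gamma>0$ with $\beta_0(s)=\xi-\eta$, and put $\theta=6\eta/w$. This is at most $1/2$, because $\eta$ and $\eta\ell^4/J$ are small.

By Lemma 5.2, $P_0$ and $P_\theta$ are separated members of $\mathcal U\cap\mathcal E$. Only links depend on $\theta$, and each contributes at most $\theta^2$ to the divergence. Hence (3) gives $m\alpha^2\theta^2/s\ge\Lambda/3$, and so
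$$m\ge\frac{cS\alpha^2\Lambda}{\eta^2}\ge\frac{cS\Lambda}{\eta^2\ell^4}.\tag{4}$$

#### 5.3.3 Many coefficients

**Lemma 5.3.** For every integer $r\ge1$, there are laws $\nu_0,\nu_1$ on $[-1/2,1/2]$ with equal moments through degree $r$, such that $a_i:=\int|\theta|\,d\nu_i$ satisfy $a_1-a_0\ge c/r$ and $a_1\le C/r$.

Take $\alpha:=C_1\sqrt{\eta r}$, with $C_1\ge1$ large enough that $w(a_1-a_0)\ge12\eta$ for every $\gamma$. Here $r:=\min\{\ell,\lfloor c_3/\eta\rfloor\}$, with $c_3$ small enough that $\alpha\le1/40$. Then $wa_1\le C\eta$, and $r\ge5$ under Assumption 1.

Let $D$ be the largest even integer with $\alpha D\le c_2\sqrt J/\ell^2$. This gives
$$\frac{cJ}{\eta\ell^5}\le M\le\frac J\eta .\tag{5}$$
Since $\epsilon$ is small, Lemma 5.2(3) provides $\gamma>0$ with
$$\beta_0(s)+\frac w4(a_0+a_1)=\xi .$$

Under hypothesis $i$, draw the $\theta_e$ independently from $\nu_i$. The mean of $\beta_0(s)+\frac w{2M}\sum_e|\theta_e|$ is at most $\xi-3\eta$ for $i=0$. It lies in $[\xi+3\eta,\xi+C\eta]$ for $i=1$. Its standard deviation is at most $w/D\le C\eta\ell/D\le\eta/10$.

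By Chebyshev's inequality and Lemma 5.2, with prior probability at least $0.99$,
$$\beta_\theta(s)\le\xi-\eta\quad(i=0),\qquad\xi+\eta<\beta_\theta(s)\le2\xi\quad(i=1).$$
On these events $P_\theta\in\mathcal U\cap\mathcal E$. A successful estimator therefore tests the two mixtures with errors summing to at most $2(\delta+0.01)<1/2$.

Suppose that $m\le sM^{1-1/r}/(100\alpha^2)$. By Markov's inequality, there are at most $M^{1-1/r}$ links with probability at least $0.99$. Given the arrivals and phases, the blocks used by the links are independent and uniform, whatever $\theta$ is. Given at most $M^{1-1/r}$ links, some block is thus used $r$ or more times with probability at most
$$M\cdot\frac{(M^{1-1/r})^r}{r!\,M^r}=\frac1{r!}<0.01 .$$

The probability of a path is a $\theta$-free factor times $\prod_e(1+\theta_e)^{n_e^+}(1-\theta_e)^{n_e^-}$, where $n_e^++n_e^-$ counts the links in block $e$. By moment matching, the two mixtures agree on every path that uses each block fewer than $r$ times. Their total-variation distance is at most $0.02$, so the test above cannot exist.

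Finally, (5) and the choice of $r$ give $M^{-1/r}\ge cJ^{-C\eta}$. Hence $m\ge cSJ^{1-C\eta}/(\eta^2\ell^6)$. Together with (4), this proves the theorem. ∎

### 5.4 Proof of Theorem 4.4

The estimator does not need to learn $\pi$ or $Q^{(s)}$ in total variation. To certify that $\beta(s)$ is large, one test function is enough. To certify that it is small, it is enough to recover the overlap between $Q^{(s)}$ and $\pi\otimes\pi$. Slow dependence turns out to affect that overlap only through $\sum_t\beta(t)$.

#### 5.4.1 One-sided errors

Let $\omega$ be the stationary law of the window $W_t:=(X_t,\dots,X_{t+S})$. For a signed measure $\zeta$ on windows, write $\zeta_s$ for its marginal at position $s$, and $\zeta_{0s}$ for its marginal at positions $(0,s)$. Given probability measures $\mu,\mu'$ on windows, define
$$\widehat\beta_{\mu,\mu'}(s):=\|\mu_{0s}-\mu'_0\otimes\mu_s\|_{\rm TV},\qquad1\le s\le S.$$

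The following objects are used only in the analysis. Put
$$s_+:=t^\sharp(\xi-\eta),\qquad s_-:=t^\sharp(\xi+\eta)-1,\qquad Q:=Q^{(s_+)},\qquad H:=\min\{Q,\pi\otimes\pi\},$$
$$A_x:=\{y:P^{s_-}(x,y)>\pi(y)\},\qquad h_s(x,y):=P^{s_--s}(y,A_x)\quad(0\le s\le s_-).$$
For a probability measure $\rho$ on $\mathcal X$, define the seminorm
$$\begin{aligned}N_\rho(\zeta):={}&\sum_{H(x,y)>0}H(x,y)\Big(\frac{|\zeta_{0s_+}(x,y)|}{Q(x,y)}+\frac{|\zeta_0(x)|}{\pi(x)}+\frac{|\zeta_{s_+}(y)|}{\pi(y)}\Big)\\&+\max_{0\le s\le s_-}|\zeta_{0s}(h_s)|+\sum_x\rho(x)\max_{0\le s\le s_-}|\zeta_s(h_s(x,\cdot))|+\Big|\sum_x\zeta_0(x)\pi(A_x)\Big|.\end{aligned}$$
It satisfies $N_\rho(\zeta)\le6\|\zeta\|_1$.

**Lemma 5.4.** Let $\mathcal D:=N_{\mu_0'}(\mu-\omega)+N_\pi(\mu'-\omega)$. Then
$$\widehat\beta_{\mu,\mu'}(s_+)\le\xi-\eta+\mathcal D,\qquad\widehat\beta_{\mu,\mu'}(s)>\xi+\eta-\mathcal D\quad(1\le s\le s_-).$$

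Call the random measure $g^{-1}\sum_{t=1}^g\delta_{W_t}$ a *piece*.

**Lemma 5.5.** Let $\mu$ be the average of $n$ independent stationary pieces. For every $\rho$ and every function $\phi$ with $|\phi|\le1$,
$$\operatorname{Var}\mu(\phi)\le\frac{4v}{ng},\qquad\mathbb E\,N_\rho(\mu-\omega)\le C\sqrt{\frac{SJ+v}{ng}} .$$

We use Talagrand's inequality in the following form, a consequence of Bousquet (2002). Let $Z_1,\dots,Z_n$ be i.i.d. Let $\Phi:=\sup_f|n^{-1}\sum_if(Z_i)|$, over a countable class of centred functions bounded by $a$ and with variance at most $\sigma^2$. Then
$$\mathbb P\big(\Phi>2\mathbb E\Phi+\sigma\sqrt{2u/n}+2au/n\big)\le e^{-u}.$$

By duality and separability of $\ell^1$, $N_\rho$ is a countable supremum of functionals $\zeta\mapsto|\zeta(\phi)|$ with $|\phi|\le6$. Lemma 5.5 therefore gives, for $u\ge1$ and with probability at least $1-e^{-u}$,
$$N_\rho(\mu-\omega)\le C\Big(\sqrt{\frac{SJ+vu}{ng}}+\frac un\Big).\tag{6}$$

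#### 5.4.2 The estimator

For sufficiently large universal $C_2,C_3$, set
$$B:=\lceil C_2\Lambda\rceil,\qquad k:=\Big\lceil\frac{C_3(SJ+vB)}{\eta^2gB}\Big\rceil .$$
Cut the trajectory into $2B$ segments of length $3gk$, each preceded by a gap of length $G$. Because $v\ge\eta g$, the total length has the order stated in the theorem.

From each segment extract $k$ pieces, starting $3g$ steps apart. A piece uses $g+S\le2g$ observations, so successive pieces are separated by at least $g$ steps.

For nonempty $I\subseteq\{1,\dots,B\}$, let $\mu_I$ average the pieces in segments $2i-1$, $i\in I$. Let $\mu_I'$ average those in segments $2i$, $i\in I$. Let $\widehat t_I$ be the first $s\in\{1,\dots,S\}$ with $\widehat\beta_{\mu_I,\mu_I'}(s)\le\xi$, or $S$ if there is none. Output
$$\widehat t:=\min_{\substack{E\subseteq\{1,\dots,B\}\\|E|\ge0.9B}}\ \max_{\substack{I\subseteq E\\|I|\ge B/2}}\widehat t_I .$$

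#### 5.4.3 Coupling

Proceeding in time order, maximally couple the first state of each segment with a fresh draw from $\pi$, and run the two together when they agree. This produces independent stationary copies of the segments. A segment differs from its copy with probability at most $\beta(G)$. Conditionally on the past, it differs with probability at most $d_{\max}(G)$.

Under the first alternative in condition 3, Markov's inequality shows that more than $B/20$ segments differ with probability at most $\delta/4$. Under the second, domination by $\mathrm{Bin}(2B,1/100)$ bounds this probability by $e^{-cB}$.

Apply the same coupling to the pieces inside each copied segment, independently across segments. This yields $2Bk$ independent stationary pieces, which we call *ideal*. Each piece is changed with probability at most $\beta(g)$.

Call an index $i$ *clean* if segments $2i-1$ and $2i$ equal their copies, and at most a fraction $\eta/12$ of the pieces in each copy is changed. The latter condition fails independently over $i$, with probability at most $24\beta(g)/\eta\le1/100$. Hence at least $0.9B$ indices are clean, except with probability $\delta/4+2e^{-cB}$.

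Fix $I$ with $|I|\ge B/2$. The ideal versions of $\mu_I$ and $\mu_I'$ are independent averages of $n\ge kB/2$ pieces. Apply (6) with $u=2B$, first to $\mu_I'$ and then conditionally to $\mu_I$. By the choice of $k$ and the inequality $v\ge\eta g$, the ideal pair has $\mathcal D\le\eta/4$, except with probability $2e^{-2B}$. A union bound makes this hold for all such $I$, except with probability $2^{B+1}e^{-2B}$. For large $C_2$, all the exceptional probabilities sum to at most $\delta$.

Work outside the exceptional events. If $I$ contains only clean indices, passing from ideal to observed pieces moves each of $\mu_I,\mu_I'$ by at most $\eta/12$ in total variation. This changes $\widehat\beta$ by at most $\eta/4$. Lemma 5.4 then gives $\widehat t_I\in I_P$ for every clean $I$ with $|I|\ge B/2$.

Taking $E$ to be the clean set shows that $\widehat t\le s_+$. Every admissible $E$ contains at least $0.8B$ clean indices, so $\widehat t>s_-$. Thus $\widehat t\in I_P$. ∎

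### 5.5 Combining the bounds

On $\mathcal U$, (2) gives $\beta(S+t)\le\xi2^{-\lfloor t/T\rfloor}$. Since $\epsilon\log(2400/\epsilon)$ is bounded, Theorem 4.4 applies with
$$g=S+T\lceil\log_2(2400/\epsilon)\rceil,\qquad v=C(S+\xi T),\qquad G=7T .$$
On $\mathcal E$, we use $u\tau(u)\le V(u)$. Theorem 4.4 then applies with
$$g=S+\lceil\tau(\epsilon/2400)\rceil,\qquad v=C\big(S+\xi V(\epsilon/2400)\big),\qquad G=S+\lceil\tau(\delta/(160\xi))\rceil .$$
These give the upper bounds in Corollary 4.5. The lower bounds follow by averaging the bounds of Theorems 4.1–4.3.

With all parameters except $\epsilon$ fixed, Corollary 4.5 gives
$$\epsilon^{-2}V(320\epsilon)\lesssim m^*(\mathcal E)\lesssim\epsilon^{-2}\{1+V(\epsilon/2400)\}.$$
As $u\to0$, $V(u)$ increases to $\int_0^\infty b$. For the polynomial profile, $V(u)$ has order $1$, $\log(1/u)$ or $u^{1-1/a}$ according as $a>1$, $a=1$ or $a<1$. This proves Corollary 4.6. ∎

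## 6 Discussion

The three constructions correspond to three parts of the mixing curve. The effective support is paid for at level $\xi$, rare slow states between levels $\xi$ and $\xi\epsilon$, and a bad initial state at level $\delta$.

On $\mathcal U$, the coupling of Section 5.4.3 does not use stationarity of the observed path. The upper bound (1) therefore holds from every initial distribution.

Some gaps remain. The first term loses $\log^6(J/\eta)$ in the converse, and a further factor $J^{C\eta}$ when $\eta\log J$ is large. The bounds for $\mathcal E$ also differ by a factor $\Lambda$ in the last term and by constants inside $V$ and $\tau$. Our estimator is tuned using the class parameters. Finally, $\mathcal E$ constrains $\beta$ only from lag $S$ onwards, and we have not determined how much an envelope at earlier lags can help.

## Appendix A Proofs of Lemmas

**Proof of Lemma 5.1.** By continuity, we may assume that all $p_j>0$. Let $F_p:=Q^{(1)}_p-\pi_p\otimes\pi_p$ and $\psi:=\operatorname{sign}F_p$. The density ratio is
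$$\frac{Q_p^{(1)}(x,y)}{\pi_p(x)\pi_p(y)}=\prod_j\Big(1-\lambda_j+\lambda_j\frac{\mathbf 1\{x_j=y_j\}}{\pi_j(y_j)}\Big).$$
It exceeds one on the diagonal. At $(0,e_j)$ and $(e_j,0)$, where $e_j$ is the $j$th unit vector, it is at most $\frac12\prod_i(1-p_i)^{-1}<1$. Hence $\langle\psi,E_j\rangle=4$ for
$$E_j:=\delta_{(0,0)}+\delta_{(e_j,e_j)}-\delta_{(0,e_j)}-\delta_{(e_j,0)}.$$

For switch $j$ alone, the pair law minus the product law equals $\lambda_jp_j(1-p_j)$ on the diagonal and its negative off the diagonal. Both laws have derivatives in $p_j$ of $\ell^1$ norm at most four. For the other switches together, both laws are within $C\xi$ of the point mass at $(0,0)$. Therefore $\|\partial_jF-\lambda_jE_j\|_1\le C\xi$ along the segment from $p$ to $p'$. It follows that
$$\beta_{p'}(1)-\beta_p(1)\ge\tfrac12\langle\psi,F_{p'}-F_p\rangle\ge\sum_j(2\lambda_j-C\xi)(p_j'-p_j).$$
Finally, $2\lambda_j-C\xi\ge1/2$ for small $\xi$. ∎

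**Proof of Lemma 5.2.** Let $\sigma$ be the time needed to pass from phase one to $o$ in the absence of arrivals. Then
$$\mathbb E\sigma\le s,\qquad\mathbb P(\sigma>s)\le\eta^2,\qquad\mathbb P(\sigma>3s/4)\ge1/7 .\tag{7}$$
Indeed, if $q=1$ then $\sigma=k\in[7s/8,s]$. Otherwise $\mathbb E\sigma=7s/8$ and $\mathbb P(\sigma>t)=\mathbb P(\mathrm{Bin}(t,q)<\ell)$. Chernoff's bound gives $\mathbb P(\sigma>s)\le e^{-\ell/112}$, and Markov's inequality gives $\mathbb P(\sigma\le3s/4)\le6/7$. Note also that the total arrival probability per step is at most $1/(10s)$.

(1) Condition on the arrivals and phases of the two-sided stationary process. The labels split into independent single labels and independent linked pairs. Each label is marginally uniform, because $\Theta$ has zero row and column sums. Thus $\pi$ does not depend on $\theta$.

Each side has stationary mass at most $(\alpha/s)\mathbb E\sigma\le\alpha$. A given step is therefore a link with probability at most $\alpha^2/s$.

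(2) Let $w_{ij}$ be the probability that the chain is in $\mathsf L_i$ at time $0$, is in $\mathsf R_j$ at time $s$, and the labels at these times form a linked pair. By the conditional description in (1), $Q_\theta^{(s)}-Q_0^{(s)}$ equals $w_{ij}\Theta(x,y)/D^2$ at $((\mathsf L_i,x),(\mathsf R_j,y))$. It vanishes elsewhere. Put $w:=\sum_{ij}w_{ij}\le\alpha^2$.

To bound $w$ from below, take integers $0\le a\le s/8$ and $s/4\le u\le s/2$. Require a left arrival at time $-a$, a right arrival at time $u$, no other arrival in $(-a,s]$, and both lifetimes longer than $3s/4$. These events are disjoint and all contribute to $w$. There are at least $cs^2$ of them, and by (7) each has probability at least $c(\alpha/s)^2$. Hence $w\ge c_1\alpha^2$.

For $\theta=0$, an arrival erases all dependence on the starting state. Started on the left, the chain can reach the right only through an arrival. So, on the right states, its law at time $s$ falls short of $\pi$ only by the stationary paths that remain on the right for $s$ steps without an arrival. By (7), $Q_0^{(s)}-\pi\otimes\pi$ thus has $\ell^1$ norm at most $\eta^2$ on left–right pairs. Summing the inequality $\big||y+y'|-|y|-|y'|\big|\le2|y|$ over these pairs, and halving, proves the claim.

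(3) The state $o$ is reachable from everywhere, so the stationary law is unique and continuous in $\gamma$. This gives the continuity statements.

At $\gamma=0$, the state $z$ has no stationary mass. Couple two copies of $P_0$, started outside $z$, using the same arrivals and arrival labels, and run them together once they meet. They agree at time $s$ unless an initial lifetime exceeds $s$. Hence $\beta_0(s)\le2\eta^2$.

For $\gamma>0$, the balance equation at $z$ gives $\gamma/2\le\pi(z)\le\gamma\le1/20$. Also $P_0^s(z,z)\ge\frac9{10}(1-1/s)^s\ge\frac9{40}$. Therefore
$$\beta_0(s)\ge\pi(z)\{P_0^s(z,z)-\pi(z)\}\ge\gamma/16 .$$

(4) The chain is ergodic when $\gamma>0$. From every state, $P_\theta^s(x,o)\ge\frac9{10}(1-e^{-1})>\frac12$. Thus $\bar d(s)\le1/2$ and $t_{\rm mix}\le2s\le T$. By (2) and $S\ge4s$,
$$\beta_\theta(S+t)\le2\xi\,2^{-3-\lfloor t/s\rfloor}\le\tfrac12\xi e^{-t/S}\le\tfrac12\xi b(t).$$

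It remains to bound the effective support. At any lag $t$, write $Q^{(t)}=Q'+Q''$, according to whether or not an arrival occurs in steps $1,\dots,t$. We have $Q'\le\frac32\pi\otimes\pi$, because an arrival erases the phase and changes label probabilities by a factor of at most $3/2$. By Cauchy–Schwarz, $\sum_x\sqrt{\pi(x)}\le2+2\sqrt{\alpha kD}$.

The measure $Q''$ is supported on three pairs starting in $\{o,z\}$ and at most $2kD(k+1)$ further pairs. The latter have total mass at most $2\alpha$. Another application of Cauchy–Schwarz gives
$$\sum\sqrt{Q^{(t)}}\le\sum\sqrt{Q'}+\sum\sqrt{Q''}\le C(1+\alpha\ell^2D).$$
This is at most $\sqrt J$ for small $c_2$ and large $C_0$. ∎

**Proof of Lemma 5.3.** In this proof $\pi$ is the number, and $\langle\cdot\rangle$ denotes the average over $\varphi\in[-\pi,\pi]$. The Fejér kernel $F(\varphi):=\sum_{|j|<r}(1-|j|/r)e^{ij\varphi}$ has mean one and satisfies $0\le F\le\min\{r,\pi^2/(r\varphi^2)\}$. Put
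$$f:=r^{-1}F^2\cos(3r\varphi),\qquad\vartheta:=\tfrac12|\sin(\varphi/2)| .$$
The bounds on $F$ give $\langle|f|\rangle\le1$ and $\langle\vartheta|f|\rangle\le C/r$.

The Fourier coefficients of $f$ are nonnegative, supported on $r<|j|<5r$, and sum to $f(0)=r$. Since $\vartheta^{2i}$ is a trigonometric polynomial of degree $i$, we have $\langle\vartheta^{2i}f\rangle=0$ for $0\le i\le r$. For $j\ne0$, the $j$th Fourier coefficient of $\vartheta$ is $-1/\{\pi(4j^2-1)\}$. Hence $-\langle\vartheta f\rangle\ge1/(100\pi r)$.

Let $\nu_0$ and $\nu_1$ be the images of $f_+\,d\varphi/2\pi$ and $f_-\,d\varphi/2\pi$ under $\vartheta$, symmetrised by a random sign and completed to probability measures by an atom at zero. They have all the required properties. ∎

**Proof of Lemma 5.4.** For nonnegative $a,a',a''$,
$$\min\{a,a'a''\}\ge1-|a-1|-|a'-1|-|a''-1| .$$
Since $H\le Q$, $H\le\pi\otimes\pi$ and $\sum H=1-\beta(s_+)$, we obtain
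$$\begin{aligned}1-\widehat\beta_{\mu,\mu'}(s_+)&=\sum_{x,y}\min\{\mu_{0s_+}(x,y),\ \mu_0'(x)\mu_{s_+}(y)\}\\&\ge\sum_{H>0}H(x,y)\min\Big\{\frac{\mu_{0s_+}(x,y)}{Q(x,y)},\ \frac{\mu_0'(x)}{\pi(x)}\frac{\mu_{s_+}(y)}{\pi(y)}\Big\}\\&\ge1-\beta(s_+)-\mathcal D .\end{aligned}$$
This is the first claim.

For $1\le s\le s_-$, the Markov property and stationarity give
$$\omega_{0s}(h_s)=\sum_x\pi(x)P^{s_-}(x,A_x),\qquad\omega_s(h_s(x,\cdot))=\pi(A_x).$$
As $0\le h_s\le1$,
$$\widehat\beta_{\mu,\mu'}(s)\ge\mu_{0s}(h_s)-\sum_x\mu_0'(x)\,\mu_s(h_s(x,\cdot))\ge\beta(s_-)-\mathcal D .$$
Finally, $\beta(s_-)>\xi+\eta$ by the definition of $s_-$. ∎

**Proof of Lemma 5.5.** Write $n':=ng$. If $\phi(W_t)$ has autocovariances $\kappa_j$, then
$$\operatorname{Var}\mu(\phi)\le\frac2{n'}\sum_{j=0}^{g-1}(\kappa_j)_+ .\tag{8}$$
For $|\phi|\le1$, we have $\kappa_j\le1$ when $j\le S$, and $\kappa_j\le2\beta(j-S)$ when $j>S$. This gives the variance bound. It also controls the last term of $N_\rho$.

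*The overlap terms.* Put $s=s_+$ and fix $(x,y)$ with $H(x,y)>0$. For the sequence $\mathbf 1\{X_t=x,X_{t+s}=y\}/Q(x,y)$,
$$\kappa_j\le\frac1{Q(x,y)}\quad(j\le s),\qquad\kappa_j=\frac{P^{j-s}(y,x)}{\pi(x)}-1\quad(j>s).$$
With $\Gamma(x,y):=\sum_{j=1}^g|P^j(y,x)/\pi(x)-1|$, (8) gives
$$\mathbb E\Big|\frac{\mu_{0s}(x,y)}{Q(x,y)}-1\Big|\le\sqrt{\frac{4s}{n'Q(x,y)}}+\sqrt{\frac{2\Gamma(x,y)}{n'}} .\tag{9}$$

Next, $\mu_{0s}(x,y)/Q(x,y)-\mu_0(x)/\pi(x)$ is an average of the variables
$$\frac{\mathbf 1\{X_t=x\}\big(\mathbf 1\{X_{t+s}=y\}-P^s(x,y)\big)}{Q(x,y)} .$$
Each is centred given the path up to time $t$, and has second moment at most $1/Q(x,y)$. Terms at distance $s$ or more are therefore uncorrelated. Their average has $L^2$ norm at most $\sqrt{2s/(n'Q(x,y))}$. Applying this argument to the time-reversed chain gives the same bound for $\mu_{0s}(x,y)/Q(x,y)-\mu_s(y)/\pi(y)$.

Consequently, each of the three ratios in the first line of $N_\rho(\mu-\omega)$ has expectation at most twice the right-hand side of (9). We sum the two parts of (9) against $H$ using different bounds on $H$. From $H\le Q$,
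$$\sum H/\sqrt Q\le\sum\sqrt Q\le\sqrt J .$$
From $H\le\pi\otimes\pi$ and Jensen's inequality,
$$\sum H\sqrt\Gamma\le\Big(\sum_{x,y}\pi(x)\pi(y)\Gamma(x,y)\Big)^{1/2}=\Big(2\sum_{j=1}^g\beta(j)\Big)^{1/2}\le\sqrt{2v}.$$
Thus the first line has expectation at most $C\sqrt{(SJ+v)/n'}$.

*The maxima over lags.* For fixed $t$, the sequence $h_s(X_t,X_{t+s})$, $0\le s\le s_-$, is a $[0,1]$-valued martingale. Its increments $D_{t,s}$ satisfy $\sum_s\mathbb ED_{t,s}^2\le1$.

For fixed $s$, these increments are orthogonal in $t$, because $D_{t,s}$ is centred given the path up to time $t+s-1$. Let $\bar D_s$ be their average over the $n'$ windows. By Cauchy–Schwarz,
$$\mathbb E\sum_{s=1}^{s_-}|\bar D_s|\le\sum_{s=1}^{s_-}\sqrt{\frac{\mathbb ED_{1,s}^2}{n'}}\le\sqrt{\frac S{n'}} .$$
Now $(\mu-\omega)_{0s}(h_s)$ equals its value at $s=0$ plus $\bar D_1+\dots+\bar D_s$. The value at $s=0$ has standard deviation at most $2\sqrt{v/n'}$. Since $S\le v$, the expected maximum over $s$ is at most $3\sqrt{v/n'}$.

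The same argument applies to the martingale $h_s(x,X_{t+s})$ for each fixed $x$. Averaging over $x\sim\rho$ completes the proof. ∎
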